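# The Price of a Fast Rate in Mini-Batch Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growing the batch-size lets a stochastic gradient method converge linearly to the exact solution. For smooth strongly convex problems with condition number $\kappa$, accelerated methods need the optimal order of both iterations and samples, which suggests that speed costs no data. We show that it does, and we determine the cost. Among all methods whose mean square error stays within a factor $1+\delta$ of the statistical limit, the best convergence exponent is $\Theta(\max\{1/\kappa,\sqrt{\delta/\kappa}\})$. At $\delta=0$ the best contraction factor is exactly $(\kappa-1)/(\kappa+1)$, and plain stochastic gradient descent attains it, so a statistically efficient method cannot be accelerated. For a prescribed suboptimality and large $\kappa$, coming within a factor $1+O(\delta)$ of the smallest sample size takes $\Theta(\sqrt{\kappa/\delta})$ iterations beyond those needed with exact gradients. The lower bounds cover randomized methods with data-dependent batch-sizes.

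**Index Terms.** Stochastic optimization, adaptive batch-size, acceleration, sample complexity, lower bounds.

## I. Introduction

Problems in learning, estimation and control often ask for the minimizer of an expected cost that is accessible only through samples. A mini-batch method spends two resources on such a problem: iterations, which run one after another, and samples, which may be processed in parallel. Large batches save iterations, but the samples in a batch cannot benefit from what the others reveal. This paper determines how much data is lost in this way.

Geometric batch growth is known to give exact convergence under a constant step-size [2], [3]. Gao, Koppel and Ribeiro [1] built their two scale adaptive (TSA) scheme on this fact. Let the cost be $L$-smooth and $\ell$-strongly convex, with $\kappa=L/\ell$, gradient variance $w$ and initial gap $D$. Their main convex results [1, Theorems 2 and 3] give a linear rate with exponent of order $1/\kappa$, and suboptimality $\epsilon$ from $O(\kappa w/(\ell\epsilon))$ samples. This saves a logarithmic factor over stochastic gradient descent (SGD) with a fixed batch.

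Multistage accelerated methods [4], [5] do better. They attain the optimal orders $\sqrt\kappa\log(D/\epsilon)$ and $w/(\ell\epsilon)$, the latter with constant $16(1+\log 8)$ in [5, Corollary 3.9]. Recent work on the convex case also adapts the batch-size to unknown constants [6]. With exact gradients, the best contraction factor is known to be $(1-\kappa^{-1/2})^2$ [7]–[11]. Tradeoffs between speed and noise amplification have been established within particular families of momentum methods [12], [13]. To our knowledge, no earlier bound shows that every method must give up iterations to approach the best sample size on this problem class. Bounds with unspecified constants cannot detect such an effect.

We prove this tradeoff with matching upper and lower bounds, summarized in Table I. Section II fixes the model. Section III gives a momentum scheme and two schedules for it. Section IV constructs problems on which large batches waste samples. Section V contains the main results, and Section VI concludes.

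**Table I.** Leading terms as $\epsilon\to0$. The quantities $K_0$ and $N_\epsilon$ are defined in (10). In the last three rows, the iteration count is optimal for the stated number of samples, in the sense of Theorems 2 and 3.

| Method | Error measure | Iterations | Samples |
|---|---|---|---|
| TSA [1] | suboptimality | $O(\kappa\log\frac D\epsilon)$ | $O(\frac{\kappa w}{\ell\epsilon})$ |
| Multistage acceleration [4], [5], batched | suboptimality | $O(\sqrt\kappa\log\frac D\epsilon)$ | $O(\frac{w}{\ell\epsilon})$ |
| Theorem 3 | suboptimality | $K_0+\Theta(\sqrt{\kappa/\delta})$ | $(1+\delta)N_\epsilon$ |
| Theorems 1 and 2 | mean square, at all iterations | $\Theta(\min\{\kappa,\sqrt{\kappa/\delta}\})\log\frac1\epsilon$ | $(1+\delta)\frac{w}{\ell^2\epsilon}$ |
| Theorems 1 and 2, $\delta=0$ | mean square, at all iterations | $\log\frac1\epsilon\big/\log\frac{\kappa+1}{\kappa-1}$ | $\frac{w}{\ell^2\epsilon}$ |

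## II. Problem Formulation

We consider
$$\min_{x\in\mathbb R^p}F(x),\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1}$$
under the assumptions of [1]. Fix $0<\ell<L$ and $w,D>0$.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** Each $f(\cdot,\xi)$ is differentiable. For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le w$.

**Assumption 3.** The function $F$ is $\ell$-strongly convex.

Let $x^*$ be the minimizer and $F^*=F(x^*)$. The class $\mathcal P$ consists of all such problems, in all dimensions, with starting point $x_0=0$ and $F(x_0)-F^*\le D$. We write
$$\kappa=L/\ell,\qquad q=1/\kappa,\qquad M=\kappa-1.$$
Replacing $f(x,\xi)$ by $(\ell/w)f(\sqrt w\,x/\ell,\xi)$ reduces every statement to the case $\ell=w=1$. Section IV and the appendices use this normalization.

At iteration $k$, a *method* chooses a batch-size $n_k\ge0$ and $n_k$ query points, which need not coincide. At each point it receives $\nabla f(x,\xi)$ for a fresh independent sample $\xi$. It then reports an estimate $\hat x_k$. Its choices may depend measurably on $\ell,L,w,D$, on all earlier answers and on a random seed. Its *budgets* are deterministic integers $N_k$ such that $n_1+\dots+n_k\le N_k$ always.

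Like TSA, a method may run indefinitely, with $N_k\to\infty$. We then define its worst-case error and its *rate* by
$$\mathcal E_k=\sup_{\mathcal P}\mathbb E\|\hat x_k-x^*\|^2,\qquad r=\limsup_{k\to\infty}\frac1k\log\frac1{\mathcal E_k}.$$
The classical statistical limit for $\mathcal E_k$ is $w/(\ell^2N_k)$, the error of a sample mean. We call the method *$\delta$-efficient* if
$$\limsup_{k\to\infty}\frac{\ell^2N_k}{w}\,\mathcal E_k\le1+\delta.\tag{2}$$
Let $r^*(\delta)$ be the supremum of the rates of all $\delta$-efficient methods.

## III. Adaptive Batching with Momentum

The scheme is specified by distinct nonzero complex numbers $m_0,m_1,\dots$ and deterministic batch-sizes $n_k\ge1$. Put
$$\omega_k=m_k-m_{k-1},\qquad a_k=\tfrac12|m_k|^2,\qquad c_k=\tfrac12|\omega_k|^2,\qquad \alpha_k=\frac{c_k}{\ell a_k}.$$

**Algorithm 1.** Set $V_0=m_0x_0\in\mathbb C^p$. For $k=1,2,\dots$:

1. Form $y_k=\big(a_{k-1}x_{k-1}+\operatorname{Re}(\bar\omega_kV_{k-1})\big)/(a_k-c_k)$.
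2. Let $g_k$ be the average of $n_k$ stochastic gradients at $y_k$.
3. Set $x_k=y_k-\alpha_kg_k$ and $V_k=V_{k-1}+\omega_k(y_k-g_k/\ell)$.

Let $h(x)=F(x)-F^*-\frac\ell2\|x-x^*\|^2$, which is nonnegative.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that $1/L\ge\alpha_1\ge\alpha_2\ge\cdots$ and $\operatorname{Re}(\bar\omega_km_{k-1})\ge0$ for all $k$. Then*
$$\mathbb E\Big[a_kh(x_k)+\frac\ell2\|V_k-m_kx^*\|^2\Big]\le\underbrace{|m_0|^2D}_{Q_1}+\underbrace{\frac w{2\ell}\sum_{j=1}^k(1+3L\alpha_j)\frac{|\omega_j|^2}{n_j}}_{Q_2}.\tag{3}$$

*Proof.* See Appendix A. ∎

As in [1], the bound splits into a rate term $Q_1$ and a variance term $Q_2$. The relative increment $\theta_k=|\omega_k|/|m_k|=\sqrt{\ell\alpha_k}$ sets the speed. It also inflates the variance by the factor $1+3\kappa\theta_k^2$. The schedules below balance these two effects.

### A. Two Schedules

*Geometric schedule.* For $\delta\in(0,3]$, let
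$$\theta=\sqrt{\delta/(3\kappa)},\qquad m_k=(1-\theta)^{-k},\qquad n_k=\lceil\omega_k\rceil,\qquad\hat x_k=V_k/m_k.\tag{4}$$
The step-size is the constant $\delta/(3L)$. Neither $w$, $D$ nor a horizon is needed.

*Circular schedule.* This schedule has a target accuracy $\epsilon$ and $K=K_1+K_2$ iterations. Let $\theta_k=\sqrt q$ for $k\le K_1$, and let $\theta_{K_1+j}=3/(j+3\sqrt\kappa)$ for $1\le j\le K_2$. Starting from $\phi_K=\pi/2$, define $0<\phi_{k-1}<\phi_k$, the nodes and the batch-sizes by
$$\sin\frac{\phi_k-\phi_{k-1}}2=\theta_k\sin\frac{\phi_k}2,\qquad m_k=1-e^{\mathrm i\phi_k},\qquad n_k=\Big\lceil\frac{(1+\delta)\pi w|\omega_k|}{4\ell\epsilon}\Big\rceil.\tag{5}$$
The output is $x_K$.

**Remark 1.** The noiseless part of the analysis is modeled on the triple momentum method [7] and the information-theoretic exact method [8]. The optimal deterministic method for function values [10], [11] has the same contraction factor as the first phase of (5), and its coefficients also obey a planar rotation. What we need in addition is the precise form of $Q_2$.

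## IV. Hard Problems for Adaptive Batching

We now construct problems on which the variance inflation in (3) cannot be avoided. Throughout, $\ell=w=1$. For a vector $u$, let $u_{\le t}$ be $u$ with all entries after the $t$-th set to zero.

A *ladder* of height $J$ consists of:

- nonnegative vectors $z,b,\nu\in\mathbb R^{J+1}$ with $\nu_{J+1}=0$;
- multipliers $\lambda_1\ge\dots\ge\lambda_J>\lambda_{J+1}=0$;
- levels $0<S_1<\dots<S_J$.

Define
$$v_t=(b+\lambda_t\nu)_{\le t},\qquad Y_t=\langle\nu,b_{\le t}\rangle,\qquad Z_t=\langle\nu,z_{\le t}\rangle,\qquad I_t=\frac{S_t-Y_t}{\lambda_t}.$$
We require three conditions.

- **(L1)** $\langle v_t-v_{t+1},z\rangle\ge qS_t(\lambda_t-\lambda_{t+1})$ for $t\le J$.
- **(L2)** $I_1\ge\nu_1^2$, and $\lambda_t(I_{t+1}-I_t-\nu_{t+1}^2)\ge S_{t+1}-S_t$ for $t<J$.
- **(L3)** $\lambda_tS_t^2$ is nondecreasing for $t\le J$.

The ladder *outlasts* $(n_1,\dots,n_K)$ if there are indices $1=t_0<t_1<\dots<t_K\le J$ with
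$$S_{t_k}>S_{t_{k-1}}+n_k\lambda_{t_{k-1}}S_{t_{k-1}}^2,\qquad k=1,\dots,K.\tag{6}$$

**Proposition 2.** *Fix a method and $K\ge1$. Suppose a ladder outlasts every sequence $(n_1,\dots,n_K)$ allowed by the budgets of the method, and*
$$\langle v_1,z\rangle+\tfrac12\|z-b\|^2<(1-q)D.\tag{7}$$
*Then*
$$\sup_{\mathcal P}\mathbb E[F(\hat x_K)-F^*]\ge\lambda_JZ_J-\tfrac12\|z-b_{\le J}\|^2-q\lambda_JS_J.\tag{8}$$
*If $b=z$, then also*
$$\mathcal E_K\ge z_{J+1}^2+Z_J^2/I_J.\tag{9}$$

*Proof.* See Appendix B. ∎

In the problem behind Proposition 2, each sample adds noise along a new coordinate, and all observed gradients stay in a hyperplane that misses the minimizer. The level $S_t$ bounds the signal normal to this hyperplane. A weighted $\ell_1$ term on the noise coordinates lets earlier samples strengthen the signal. Samples in the same batch cannot strengthen it for one another, which is why the right side of (6) uses the old level.

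Smoothing a maximum [14] and hiding it by a random rotation and a soft projection [15], [16] are known devices. The new ingredient is the term on the noise coordinates, together with recursion (6).

## V. Performance Analysis

### A. Rates under Exact Convergence

We begin with methods that run indefinitely.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Let $\theta=2/(\kappa+1)$. SGD with step-size $2/(L+\ell)$ and batch-sizes $\lceil\theta(1-\theta)^{-k}\rceil$ is $0$-efficient. Its rate is at least $\log\frac{\kappa+1}{\kappa-1}$.*

*(b) Algorithm 1 with schedule (4) is $\delta$-efficient, with rate at least $\sqrt{\delta/(3\kappa)}$. Moreover, $x_k\to x^*$ almost surely, and*
$$\limsup_{k\to\infty}\frac{\ell N_k}w\sup_{\mathcal P}\mathbb E[F(x_k)-F^*]\le2(1+\delta).$$

*Proof.* See Appendix D. ∎

Part (a) is the classical analysis of SGD with step-size $1/(\ell k)$, written for batches. The next theorem shows that the better of these two schemes is optimal among all methods.

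**Theorem 2.** *Every method with $N_k\to\infty$ satisfies $\liminf_k\ell^2N_k\mathcal E_k/w\ge1$. Furthermore:*

*(a) For every $\kappa>1$,*
$$r^*(0)=\log\frac{\kappa+1}{\kappa-1}.$$

*(b) There is an absolute constant $C$ such that, for all $\kappa\ge2$ and $\delta\in[0,1]$,*
$$\frac12\max\Big\{\frac1\kappa,\sqrt{\frac\delta\kappa}\Big\}\le r^*(\delta)\le C\max\Big\{\frac1\kappa,\sqrt{\frac\delta\kappa}\Big\}.$$

*Proof.* See Appendix E. ∎

At full efficiency, neither momentum nor a data-dependent batch rule improves on plain SGD. The unaccelerated order $1/\kappa$ remains optimal while $\delta=O(1/\kappa)$. Beyond that point, a rate $r$ wastes a fraction of the data of order $\kappa r^2$. The accelerated order $1/\sqrt\kappa$ therefore wastes a constant fraction.

### B. Sample Complexity at a Target Accuracy

We turn to the criterion of [1, Theorem 3], namely $\mathbb E[F(\hat x_K)-F^*]\le\epsilon$ on all of $\mathcal P$. For $\epsilon\le\delta D/2$, define
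$$K_0=\frac{\log\big(\delta D/(2\epsilon)\big)}{-2\log(1-\kappa^{-1/2})},\qquad N_\epsilon=\frac{\pi^2w}{8\ell\epsilon}.\tag{10}$$
Here $K_0$ is the number of iterations in which the optimal noiseless contraction reduces $D$ to $2\epsilon/\delta$. The quantity $N_\epsilon$ is the yardstick for samples.

**Theorem 3.** *Let $\delta\in(0,1]$ and $0<\epsilon\le\delta D/2$.*

*(a) For every $\kappa>1$, Algorithm 1 with schedule (5), $K_1=\lceil K_0\rceil$ and $K_2=\lceil12\sqrt{\kappa/\delta}\rceil$ reaches accuracy $\epsilon$. It uses at most $(1+\delta)N_\epsilon+K$ samples.*

*(b) There are absolute constants $\delta_0,c,C>0$ such that the following holds for $\delta\le\delta_0$ and $\kappa\ge4\delta^{-7}$. Any method that reaches accuracy $\epsilon$ with $K$ iterations and at most $N$ samples has $N\ge(1-C\delta)N_\epsilon$. If $N\le(1+2\delta)N_\epsilon$, then*
$$K\ge K_0+c\sqrt{\kappa/\delta}.$$

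*Proof.* See Appendix F. ∎

In part (a), $K\le\delta N_\epsilon$ once $\epsilon$ is small. Hence, in the range of part (b) and for small $\epsilon$, the least number of iterations compatible with $(1+2\delta)N_\epsilon$ samples is $K_0+\Theta(\sqrt{\kappa/\delta})$.

For a direct comparison, recall that [1] measures sample complexity by the ratio $\gamma$ to the count $\lceil\log_{1-q}\frac\epsilon{2D}\rceil\lceil\frac w{\ell\epsilon}\rceil$ of SGD with a fixed batch.

**Corollary 1.** *The scheme of Theorem 3(a) satisfies*
$$\gamma\le\frac{(1+\delta)\pi^2/8}{\lceil\log_{1-q}\frac\epsilon{2D}\rceil}+O(\epsilon).$$

*Proof.* Divide the sample bound by the SGD count and use $K=O(\log(1/\epsilon))$. ∎

The corresponding numerator in [1, Theorem 3] is at least $\kappa-1$.

**Remark 2.** The lower bounds are minimax statements in unrestricted dimension, with each sample evaluated at one point. They do not restrict the asymptotic behavior on a single fixed problem, as studied in [17]. The noise in the hard problems is bounded, so a light-tail assumption would not remove the tradeoff.

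## VI. Conclusions

We have determined how the linear rate of a mini-batch method trades against its use of data on smooth strongly convex problems. The answer is exact at full efficiency and tight up to absolute constants elsewhere. The constants in Theorems 2(b) and 3(b) remain open, as does the suboptimality tradeoff for $\kappa<4\delta^{-7}$. The non-convex results of [1] are not addressed here.

## Appendix A: Proof of Proposition 1

Put $A_k=a_k-c_k$. Since $A_k=a_{k-1}+\operatorname{Re}(\bar\omega_km_{k-1})$, the sequence $a_k$ increases and the algorithm commutes with translations. We may therefore take $x^*=0$ and $F^*=0$, with $x_0$ arbitrary.

The function $h$ is convex and $M$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. By [18, Theorem 2.1.5],
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac1{2M}\|\nabla h(x)-\nabla h(y)\|^2.\tag{11}$$
Both $A_k=a_k(1-\alpha_k)$ and $d_k:=A_k/M-c_k=a_k(1-\kappa\alpha_k)/M$ are nonnegative and nondecreasing.

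Let $u_k=\nabla h(y_k)$, $\zeta_k=g_k-\nabla F(y_k)$ and $s_k=y_k-g_k=-u_k-\zeta_k$. Given the past, $\zeta_k$ has mean zero and second moment at most $1/n_k$. The updates give
$$a_kx_k=A_ky_k+c_ks_k,\qquad\tfrac12\|V_k\|^2-\tfrac12\|V_{k-1}\|^2=\langle s_k,A_ky_k-a_{k-1}x_{k-1}\rangle+c_k\|s_k\|^2.\tag{12}$$
We track the potential
$$\Phi_k=A_kh(y_k)-\frac{c_k}2\|u_k\|^2+\frac12\|V_k\|^2.$$

**The first iteration.** Here $y_1=x_0$ and $A_1\ge a_0$. Inequality (11) gives $\langle u_1,x_0\rangle\ge h(x_0)+\|u_1\|^2/(2M)$ and $\|u_1\|^2/(2M)\le h(x_0)$. With (12) and $d_1\ge0$, we obtain
$$\mathbb E\Phi_1\le a_0\Big(h(x_0)+\|x_0\|^2+\frac{\|u_1\|^2}{2M}\Big)+\frac{c_1}{n_1}\le2a_0D+\frac{c_1}{n_1}.\tag{13}$$

**Later iterations.** Apply (11) at $y=y_k$, once with $x=y_{k-1}$ and weight $A_{k-1}$, and once with $x=0$ and weight $A_k-A_{k-1}$. The sum is
$$A_kh(y_k)-A_{k-1}h(y_{k-1})\le\langle u_k,A_ky_k-A_{k-1}y_{k-1}\rangle-\frac{A_{k-1}}{2M}\|u_k-u_{k-1}\|^2-\frac{A_k-A_{k-1}}{2M}\|u_k\|^2.$$
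Add (12) and take expectations. The inner products combine into $c_{k-1}\langle u_k,s_{k-1}\rangle$. Expanding $\langle u_k,u_{k-1}\rangle$ into squares yields
$$\mathbb E[\Phi_k-\Phi_{k-1}]\le-\frac{d_k-d_{k-1}}2\mathbb E\|u_k\|^2-\frac{d_{k-1}}2\mathbb E\|u_k-u_{k-1}\|^2-c_{k-1}\mathbb E\langle u_k,\zeta_{k-1}\rangle+\frac{c_k}{n_k}.$$

To bound the cross term, write $y_k=y_k'-e_k\zeta_{k-1}$, where $y_k'$ is determined before batch $k-1$ is drawn. The coefficient satisfies
$$|e_k|=\frac{|c_{k-1}+\operatorname{Re}(\bar\omega_k\omega_{k-1})|}{A_k}\le\frac{3\alpha_{k-1}a_k}{(1-q)a_k}=\frac{3\kappa\alpha_{k-1}}M.$$
Since $\mathbb E\langle\nabla h(y_k'),\zeta_{k-1}\rangle=0$ and $\nabla h$ is $M$-Lipschitz, we have $|\mathbb E\langle u_k,\zeta_{k-1}\rangle|\le3\kappa\alpha_{k-1}/n_{k-1}$. Thus
$$\mathbb E[\Phi_k-\Phi_{k-1}]\le\frac{c_k}{n_k}+3\kappa\alpha_{k-1}\frac{c_{k-1}}{n_{k-1}}.\tag{14}$$

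**The output.** Convexity with $h(0)=0$, followed by smoothness, gives
$$a_kh(x_k)\le A_kh\Big(y_k+\frac{c_k}{A_k}s_k\Big)\le A_kh(y_k)+c_k\langle u_k,s_k\rangle+\frac{Mc_k^2}{2A_k}\|s_k\|^2.$$
Because $Mc_k/A_k\le\kappa\alpha_k\le1$, the left side of (3) is at most $\mathbb E\Phi_k+\kappa\alpha_kc_k/(2n_k)$. Summing (13) and (14) completes the proof. ∎

## Appendix B: Proof of Proposition 2

Let $N=N_K$. In (6) we may take $t_K=J$. Only finitely many batch sequences are allowed, so there is $\beta>1$ such that (6) still holds for all of them with $\beta^4n_k$ in place of $n_k$.

**Step 1: The function and the noise.** Fix a large integer $B$. We work in $\mathbb R^d=\mathbb R^{J+1}\times\mathbb R^{J\times B}$, with *signal* coordinates $1,\dots,J+1$ and *noise* coordinates $(s,u)$. Ladder vectors have zero noise coordinates. Define
$$|y|_t=\sum_{s\le\min\{t,J\}}\ \sum_{u\le B}\beta^2S_s|y_{s,u}|,\qquad\|y\|_*=\sum_{i\le J}\nu_i|y_i|+|y|_J.$$
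With $\bar z=z/(1-q)$, let
$$\psi_t(y)=\langle v_t,\bar z-y\rangle+\lambda_t|y|_t,\qquad H^t(y)=\min_{y'}\Big\{\max_{s\le t}\psi_s(y')+\frac M2\|y-y'\|^2\Big\}.$$
Put $H=H^{J+1}$ and $F^\circ(y)=\frac12\|y\|^2+H(y)$. As a Moreau envelope, $H$ is convex, $M$-smooth and $\Gamma$-Lipschitz for some $\Gamma$.

Taking $y'=\bar z$ and using $1+1/M=1/(1-q)$ gives
$$F^\circ(z)\le\frac{\|z\|^2}{2(1-q)}.\tag{15}$$
The envelope of an affine function with slope $g$ is that function minus $\|g\|^2/(2M)$. Applying this to $\psi_{J+1}$ gives
$$F^\circ(y)\ge\frac12\|y-b\|^2+\frac{\|z\|^2-\|z-b\|^2}{2(1-q)}.\tag{16}$$
By (L1), $F^\circ(0)\le\langle v_1,\bar z\rangle$. So (7) and (16) imply $F^\circ(0)-\min F^\circ<D$. If $b=z$, then (15) and (16) show that $z$ is the minimizer.

Next fix a radius $R$ and numbers $1=\beta_0<\dots<\beta_B=\beta$, and put $S_0=0$. For each $u$, the compact sets
$$C_{s,u}=\{y:\|y\|\le R,\ \beta_uS_{s-1}\le\|\nabla H(y)\|_*\le\beta_{u-1}S_s\},\qquad s=1,\dots,J,$$
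are disjoint. Choose smooth functions $\chi_{s,u}$ with values in $[0,1]$, equal to $1$ on $C_{s,u}$, whose supports are compact and disjoint for fixed $u$.

A sample $\xi=(\sigma,u)$ is uniform on $\{\pm1\}\times\{1,\dots,B\}$. Define
$$\tilde H(y,\xi)=H(y)+\frac{\sigma\tau}\beta\sum_{s=1}^J\chi_{s,u}(y)\sin\frac{y_{s,u}}\tau.$$
Its mean is $H$. We fix $\tau>0$ so small that $\|\nabla\tilde H-\nabla H\|\le1$ everywhere.

A *run* consists of an allowed batch sequence, queries $y$ with their samples and answers $\nabla\tilde H(y,\xi)$, and an output. Queries and output have norm at most $R$.

- A run is *good* if its indices $u$ are distinct and no query has $\|\nabla H(y)\|_*\in(\beta_{u-1}S_s,\beta_uS_s)$ for its own $u$ and some $s$.
- A run is *exact* if each query, and the output, lies in the span of the answers from earlier iterations.

**Step 2: An invariant of good exact runs.** We claim that after iteration $k$, with $t=t_k$, there are a set $\mathcal A$ of noise coordinates $(s,u)$ with $s\le t$ and a vector $\bar\nu$ such that:

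1. The signal part of $\bar\nu$ is $\nu_{\le t}$. Its noise part is supported on $\mathcal A$, with $|\bar\nu_{s,u}|\le\beta^2S_s$.
2. The answers so far are linearly independent, orthogonal to $\bar\nu$, and supported on $\{1,\dots,t\}\cup\mathcal A$. The set $\mathcal A$ involves only indices $u$ already drawn.
3. With $W_s=\sum_{(i,u)\in\mathcal A,\,i\le s}\beta^4S_i^2$,
$$Y_s+\lambda_s\big(\|\nu_{\le s}\|^2+W_s\big)\le S_t\qquad\text{for all }s\le t.\tag{17}$$

For $k=0$, take $\mathcal A=\emptyset$ and use $I_1\ge\nu_1^2$.

Assume the claim with $t=t_{k-1}$, and let $y$ be a query of iteration $k$. Put $g=\nabla H^t(y)$ and $y^+=y-g/M$, the minimizer in the definition of $H^t(y)$. Then $g$ is a convex combination of subgradients of $\psi_1,\dots,\psi_t$ at $y^+$. Since $H^t$ is even in each noise coordinate, $g$ vanishes on noise coordinates outside $\mathcal A$. Therefore (17) gives
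$$|\langle\bar\nu,g\rangle|\le\|g\|_*\le S_t.$$

The point $y^+$ is supported on $\{1,\dots,t\}\cup\mathcal A$, and
$$\langle\nu_{\le t},y^+\rangle-|y^+|_t\le\langle\bar\nu,y^+\rangle=-\langle\bar\nu,g\rangle/M\le S_t/M.$$
For $i>t$, it follows that
$$\psi_i(y^+)-\psi_t(y^+)\le\langle v_i-v_t,\bar z\rangle+(\lambda_t-\lambda_i)S_t/M\le0.$$
The last step sums (L1) and uses $q/(1-q)=1/M$. Hence $H(y)=H^t(y)$. As $H\ge H^t$ and both are differentiable, $\nabla H(y)=g$.

The run is good, so $y\in C_{s,u}$ for some $s\le t$. The index $u$ is new, so $y$ vanishes on all coordinates with that index. The answer is thus $g+(\sigma/\beta)\mathbf e_{s,u}$, where $\mathbf e_{s,u}$ is a coordinate vector.

For each query of the batch, add $(s,u)$ to $\mathcal A$ and set $\bar\nu_{s,u}=-\sigma\beta\langle\bar\nu,g\rangle$. This entry has size at most $\beta\|g\|_*\le\beta^2S_s$. Extend the signal part of $\bar\nu$ to $\nu_{\le t'}$, where $t'=t_k$. Properties 1 and 2 now hold.

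It remains to check (17) at level $t'$. For $s\le t$, its left side grows by at most
$$n_k\beta^4\lambda_sS_s^2\le n_k\beta^4\lambda_tS_t^2\le S_{t'}-S_t,$$
by (L3) and (6). For $t<s\le t'$, the old inequality (17) at $s=t$ and condition (L2) give
$$W_s\le I_t-\|\nu_{\le t}\|^2+\frac{S_{t'}-S_t}{\lambda_t}\le I_s-\|\nu_{\le s}\|^2+\frac{S_{t'}-S_s}{\lambda_t}.$$
The left side of (17) is then at most $S_s+(\lambda_s/\lambda_t)(S_{t'}-S_s)\le S_{t'}$. This proves the claim.

**Step 3: The error of good exact runs.** At the end, $t=J$ and $\|\bar\nu\|^2\le I_J$ by (17). The output $y$ satisfies $y_{J+1}=0$ and $\langle\bar\nu,y\rangle=0$. Projecting $y-z$ on these two orthogonal directions gives
$$\|y-z\|^2\ge z_{J+1}^2+Z_J^2/I_J.$$

Next, $\psi_J$ dominates the affine function $\langle v_J,\bar z\rangle-\langle b_{\le J}+\lambda_J\bar\nu,\cdot\rangle$. Its slope has squared norm at most $\|b_{\le J}\|^2+2\lambda_JS_J$. Consequently
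$$F^\circ(y)\ge\frac{\langle v_J,z\rangle-\frac12\|b_{\le J}\|^2-q\lambda_JS_J}{1-q}.$$
With (15), this bounds $(1-q)(F^\circ(y)-\min F^\circ)$ below by the right side of (8).

Now allow each query and the output to be within distance $\iota$ of the required span. For good runs, both bounds then hold up to an error that tends to zero with $\iota$.

To see this, suppose a sequence of runs with $\iota\to0$ violates a bound by a fixed amount. Pass to a subsequence in which the batch-sizes and samples are constant and the queries and outputs converge. The limit is good, because goodness is a closed condition. If its first $k$ iterations are exact, Step 2 shows that their answers are linearly independent. The corresponding spans then converge, so the next iteration is exact too. By induction the limit is an exact run, which is a contradiction.

**Step 4: Embedding.** Let $U\in\mathbb R^{p\times d}$ have orthonormal columns, and let $\rho(x)=x/\sqrt{1+\|x\|^2/R^2}$. Direct differentiation shows that the Jacobian of $\rho$ has norm at most $1$ and is $(3/R)$-Lipschitz.

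Put $\varsigma=3\Gamma/R$. The function $H(U^\top\rho(x))$ is $(M+\varsigma)$-smooth, and it becomes convex after adding $\frac\varsigma2\|x\|^2$. For large $R$, therefore,
$$f(x,\xi)=\frac{1+\varsigma}2\|x\|^2+\Big(1-\frac{2\varsigma}M\Big)\tilde H(U^\top\rho(x),\xi)$$
satisfies Assumptions 1–3 with $\ell=w=1$ and $L=\kappa$.

As $R\to\infty$, its mean $F$ converges to $F^\circ(U^\top x)+\frac12\|x-UU^\top x\|^2$. The convergence is uniform on bounded sets, and uniform in $p$ and $U$. All these functions are $1$-strongly convex, with minimizers of norm at most $\Gamma$. So their minimizers and minimum values converge as well, and the problem lies in $\mathcal P$ for large $R$.

There is a radius $R_0$, independent of $R$, outside which every output already satisfies the claimed bounds. For $\|\hat x_K\|\le R_0\le R$, the error of $\hat x_K$ is at least that of $U^\top\hat x_K$ for $F^\circ$, up to a term that vanishes as $R\to\infty$.

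**Step 5: Arbitrary methods.** Draw $U$ uniformly at random. The method induces a run with queries $U^\top\rho(x)$ and output $U^\top\hat x_K$, where an output of norm above $R_0$ is replaced by $0$. Each sample is independent of its query, so the run is good with probability at least $1-N(N+J)/B$. What the method sees at $x$ is a function of $x$ and $U\tilde g$, where $\tilde g$ is the answer in the run.

List the points $\rho(x)$ in order, followed by the output, as $x_1',x_2',\dots$. Let $\mathcal W_j$ be the span of the earlier points in this list and of the vectors $U\tilde g$ from earlier iterations. Let $o_j$ be the normalized component of $x_j'$ orthogonal to $\mathcal W_j$, or zero if that component vanishes.

Condition on the seed, the samples, those vectors $U\tilde g$, and $U^\top x_i'$ for $i<j$. Then $o_j$ is determined, and the law of $U$ is invariant under orthogonal maps that fix $\mathcal W_j$ pointwise. Indeed, this invariance holds initially. It persists when we condition on $U^\top x'$ or $U\tilde g$ for a known $x'$ or $\tilde g$, and add $x'$ or $U\tilde g$ to the fixed subspace. Hence
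$$\mathbb E\|U^\top o_j\|^2\le\frac d{p-2N}.$$

For any $\zeta\in(0,1)$, we therefore have $\sum_j\|U^\top o_j\|^2\le\zeta^2$ with probability tending to one as $p\to\infty$. On this event, write $x_j'=Ug+\sum_{i\le j}\gamma_io_i$, with $g$ in the span of the answers from earlier iterations. The nonzero $o_i$ are orthonormal, so projecting off the range of $U$ gives $(1-\zeta^2)\sum_i\gamma_i^2\le R^2$. Thus
$$\|U^\top x_j'-g\|\le\frac{\zeta R}{\sqrt{1-\zeta^2}}.$$

Choose $B$ large, then $R$ large, then $\zeta$ small, and finally $p$ large. By Step 3, the expected error averaged over $U$ is at least the claimed bound minus an arbitrarily small amount. Some fixed $U$ does at least as badly as the average, which proves (8) and (9). ∎

## Appendix C: Building Ladders

Multiplying $z,b,\lambda,S$ by $s>0$ preserves (L1)–(L3). It multiplies $\lambda_tS_t$, the left side of (7), and the bounds (8) and (9) by $s^2$. We call this *scaling by $s$*. Two further constructions are needed.

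A *profile* on $[\tau_0,\tau_1]$ consists of smooth functions $z,b,\nu\ge0$ and $\lambda,S>0$, together with nonnegative end entries $z_0,b_0,\nu_0$ and $z_\infty=b_\infty$. We require that $\lambda$ decreases, $S$ increases and $\lambda S^2$ does not decrease. Put
$$Z(t)=\nu_0z_0+\int_{\tau_0}^t\nu z,\qquad Y(t)=\nu_0b_0+\int_{\tau_0}^t\nu b,\qquad I=\frac{S-Y}\lambda.$$

**Lemma 1.** *Suppose a profile satisfies*

- **(P1)** $-bz-(\lambda Z)'>-qS\lambda'$ *on* $[\tau_0,\tau_1]$, *and* $\lambda Z-z_\infty^2>qS\lambda$ *at* $\tau_1$;
- **(P2)** $-(\lambda'/\lambda)(S-Y)>\nu(b+\lambda\nu)$ *on* $[\tau_0,\tau_1]$, *and* $I(\tau_0)>\nu_0^2$.

*Consider finitely many batch sequences for which the recursion*
$$T_0=\tau_0,\qquad S(T_k)=S(T_{k-1})+n_k\lambda(T_{k-1})S(T_{k-1})^2\tag{18}$$
*stays below $\tau_1$. Then some ladder with strict (L2) outlasts all of them. Its quantities in (7)–(9) can be made arbitrarily close to those of the profile, with sums replaced by integrals plus end terms.*

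*Proof.* Sample $\lambda$ and $S$ on a grid of mesh $\Delta$. Use $z_0,b_0,\nu_0$ as the first entries, $\sqrt\Delta$ times the sampled values of $z,b,\nu$ as the following entries, and $z_\infty,b_\infty,0$ as the last.

The sums $Y_t$ and $Z_t$ converge uniformly to $Y$ and $Z$. Divided by $\Delta$, the slacks in the interior inequalities of (L1) and (L2) converge uniformly to the slacks in (P1) and (P2). The endpoint conditions converge directly. Finally, rounding each step of (18) strictly upward to the grid changes $T_K$ by an amount that vanishes with $\Delta$. This gives (6). ∎

The second construction adds one link of a deterministic chain of the kind used in [9].

**Lemma 2.** *Let a ladder have strict (L2) and $\Pi:=\langle v_1,z\rangle>0$, and fix $N$. There is a ladder with one more level and strict (L2) that outlasts $(n_0,n_1,\dots,n_K)$ whenever $n_0\le N$ and the original outlasts $(n_1,\dots,n_K)$. It has the same $\|z-b\|$. Its value of $\Pi$ is arbitrarily close to $\Pi/(1-\sqrt q)^2$, and its bounds (8) and (9) are arbitrarily close to the original ones.*

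*Proof.* Choose $\gamma$ with $\sqrt q(1-\sqrt q)^2\gamma^2$ slightly above $\Pi$, and choose $\gamma'$ slightly above $\gamma$. For small $\zeta>0$, prepend the entries
$$z_0=b_0=\sqrt q\,\gamma,\qquad\nu_0=\zeta,\qquad\lambda_0=(1-\sqrt q)\gamma/\zeta,\qquad S_0=\gamma'\zeta.$$
As $\zeta\to0$, the slack in (L1) at the new level tends to
$$(\sqrt q-q)\gamma^2-\Pi-q(1-\sqrt q)\gamma\gamma',$$
which is positive. The other slacks in (L1) do not decrease.

At the new level, $I_0>\zeta^2$. The other new inequality in (L2) holds because $\lambda_0\to\infty$ and $I_1>\nu_1^2$. The remaining inequalities in (L2), and the two bounds, change by $O(\zeta)$.

Both $S_0$ and $\lambda_0S_0^2$ are $O(\zeta)$, which gives (L3) and the first step of (6). The new value of $\Pi$ is $\sqrt q\,\gamma^2$. ∎

## Appendix D: Proof of Theorem 1

In both parts, put $m_k=(1-\theta)^{-k}$. Then $\omega_k=\theta m_k\le n_k$ and $N_k\le m_k+k$.

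**Part (a).** An exact gradient step of size $\theta=2/(\kappa+1)$ contracts the distance to $x^*$ by the factor $1-\theta$ [18, Theorem 2.1.15]. Hence
$$m_k^2\,\mathbb E\|x_k-x^*\|^2\le m_{k-1}^2\,\mathbb E\|x_{k-1}-x^*\|^2+\omega_k.$$
Summing gives $\mathcal E_k\le(2D+m_k)/m_k^2$, which proves both claims.

**Part (b).** Here $3\kappa\alpha_k=\delta$. After translating so that $x^*=0$, Proposition 1 gives
$$m_k^2\,\mathbb Eh(x_k)+\mathbb E\|V_k\|^2\le2D+(1+\delta)m_k.$$
This proves $\delta$-efficiency and a rate of at least $-\log(1-\theta)\ge\theta$.

By (12), $a_kx_k=a_0x_0+\sum_{j\le k}\omega_j(V_{j-1}+V_j)/2$. Apply Minkowski's inequality, and bound the trapezoid sum of the concave function $\sqrt m$ by its integral. We get
$$a_k\big(\mathbb E\|x_k\|^2\big)^{1/2}\le\tfrac23\sqrt{1+\delta}\,m_k^{3/2}+O(m_k).$$
Therefore $\mathbb E[F(x_k)-F^*]\le(1+\frac89+o(1))(1+\delta)/m_k$, uniformly over $\mathcal P$. These bounds are summable, so $x_k\to x^*$ almost surely. ∎

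## Appendix E: Proof of Theorem 2

The lower bounds on $r^*$ follow from Theorem 1. We prove the remaining statements.

**A ladder with a constant multiplier.** Fix $x\in(0,(1-q)/34]$, and consider $K$ with $N=N_K$ large. Enlarging the last batch only makes (6) harder, so we may assume that the fractions $p_k=n_k/N$ sum to one. Let $P_k=p_1+\dots+p_k$. Suppose that $\sum_kp_k^2\ge s\ge0$ for every allowed sequence.

Let $\lambda_t=\lambda=x/N$ for $t\le J$, and take $b=z$ with
$$z_1^2=\frac{(1-q)D}2,\qquad\nu_1=\frac1{z_1},\qquad z_t=\nu_t=0\ \ (1<t\le J),\qquad z_{J+1}^2=\lambda(1-qS_J).$$
Set $S_t=1+\lambda I_t$, where the $I_t$ form a fine grid from $\nu_1^2$ to
$$I_J=N\big(1+x(1-s)+15x^2\big)\le2N.$$
Then $qS_J\le1$. Conditions (L1) and (L2) hold with equality, (L3) is clear, and (7) holds for large $N$.

In terms of $i=I/N$, the recursion underlying (6) is $i_k=i_{k-1}+p_k(1+xi_{k-1})^2$, with $i_0=\nu_1^2/N$. For $i\le2$ we have $(1+xi)^2\le1+2xi+4x^2\le1+5x$. By induction, $i_k\le i_0+P_k+5x\le2$. Substituting this back and using $2\sum_kp_kP_{k-1}=1-\sum_kp_k^2$ gives
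$$i_K\le1+x(1-s)+14x^2+2i_0.$$
For large $N$ and a fine enough grid, the ladder thus outlasts all allowed sequences. By (9) and $1/(1+y)\ge1-y$,
$$N_K\mathcal E_K\ge1+x(s-q)-17x^2.\tag{19}$$
Taking $s=0$ and letting $x\to0$ proves $\liminf_kN_k\mathcal E_k\ge1$.

Now let a $\delta$-efficient method have rate greater than $r>0$. By the bound just proved, $N_ke^{-rk}$ is unbounded. It therefore attains a new maximum at infinitely many $K$, and for these
$$N_k\le e^{-r(K-k)}N_K\qquad\text{for all }k\le K.\tag{20}$$

**Part (a).** Let $\varrho=e^{-r}$ and let $K$ satisfy (20). Summation by parts gives
$$\sum_kp_k\varrho^{K-k}=1-(1-\varrho)\sum_{k<K}P_k\varrho^{K-k-1}\ge\frac1{1+\varrho}.$$
Since $\sum_k\varrho^{2(K-k)}\le1/(1-\varrho^2)$, the Cauchy–Schwarz inequality yields
$$\sum_kp_k^2\ge s:=\frac{1-\varrho}{1+\varrho}.$$
If $s>q$, then (19) with $x=(s-q)/34$ gives $\delta\ge(s-q)^2/68>0$. For $\delta=0$ we must therefore have $s\le q$, which is the inequality $r\le\log\frac{\kappa+1}{\kappa-1}$.

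**Part (b).** We first bound $r$ by a constant. For $\kappa\ge2$, the data $z=b=\nu=(1,0)$, $\lambda_1=1/2$ and $S_1=2$ form a ladder of height one with strict (L2). Scale it so that the squared scale factor is $D(1-\sqrt q)^{2K}/4$, and apply Lemma 2 $K$ times. Proposition 2 gives $\mathcal E_K\ge D(1-\sqrt q)^{2K}/8$, so $r\le5/2$. This settles $\kappa<216$.

For $\kappa\ge216$, put
$$\mu=\max\{2,\sqrt{\delta\kappa/54}\},\qquad\eta=2q(\mu+1)^2,\qquad A=\frac{\mu+1}{1-\eta},\qquad E=\frac\mu A.$$
Then $3\eta\le\frac{27}2q\mu^2\le\frac14$ and $\delta\le54q\mu^2$. Take the profile
$$z=b=\frac{\sqrt{E(1-\eta)}}t,\qquad\nu=\frac{\mu t^{\mu-1}}z,\qquad\lambda=Et^{-\mu-1},\qquad S=At^\mu,$$
with $z_0=b_0=\tau_0^{-1/2}$, $\nu_0=\tau_0^{\mu+1/2}$ and $z_\infty^2=E(1-\eta)/\tau_1$. Then $Y=Z=t^\mu$.

Both parts of (P1) follow from $\eta(1-\eta)>q(\mu+1)^2$. For (P2), we have
$$(\mu+1)(A-1)-\mu-\frac{\mu^2}{1-\eta}=\frac{(2\mu+1)\eta}{1-\eta}>0,\qquad A-1>E.$$
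The left side of (7) is at most $2/\tau_0$, so (7) holds for a constant $\tau_0$ independent of $K$. The bound (9) equals
$$\frac E{\tau_1}\Big(1-\eta+\frac{1-\eta}{\mu+\eta}\Big)\ge\frac{(1-\eta)^2\mu}{(\mu+\eta)\tau_1}\ge\frac{1-3\eta}{\tau_1}.$$

Recursion (18) reads $T_k^\mu=T_{k-1}^\mu(1+\mu n_k/T_{k-1})$. Since $\mu\ge2$, Taylor's formula gives
$$n_k\ge T_k-T_{k-1}+\frac{(\mu-1)(T_k-T_{k-1})^2}{2T_{k-1}}.\tag{21}$$
Let $K\to\infty$ along (20), and take the allowed sequence that maximizes $T_K$. Letting $\tau_1$ decrease to this maximum, Lemma 1 and Proposition 2 give $\mathcal E_K\ge(1-3\eta)/T_K$. By (2),
$$\frac{T_K}{N_K}\ge\frac{1-3\eta}{1+\delta}-o(1)\ge\max\Big\{\frac38,\ 1-\delta-3\eta\Big\}-o(1).$$

Let $j=\lceil2/r\rceil\le9/(2r)$. By (20) and (21), $T_{K-j}\le\tau_0+e^{-2}N_K$ and $T_K\le\tau_0+N_K$. Sum (21), keep the quadratic terms of the last $j$ iterations, and apply the Cauchy–Schwarz inequality:
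$$N_K+\tau_0-T_K\ge\frac{(\mu-1)(T_K-T_{K-j})^2}{2jT_K}.$$
Dividing by $N_K$ and passing to the limit gives
$$\delta+3\eta\ge\frac{(\mu-1)(3/8-e^{-2})^2}{2j}\ge\frac{\mu r}{324}.$$
The left side is at most $68q\mu^2$. Hence $r=O(q\mu)=O(\max\{1/\kappa,\sqrt{\delta/\kappa}\})$. ∎

## Appendix F: Proof of Theorem 3

**Part (a).** Let $\Delta_k=\phi_k-\phi_{k-1}$. Then $a_k=1-\cos\phi_k$, $c_k=1-\cos\Delta_k$ and $\alpha_k=\theta_k^2$. Moreover,
$$\operatorname{Re}(\bar\omega_km_{k-1})=\sin\Delta_k\sin\phi_{k-1}-c_ka_{k-1}\ge0,$$
because $\sin x\ge1-\cos x$ on $[0,\pi/2]$. So Proposition 1 applies.

Translate so that $x^*=0$. The identities $\operatorname{Re}((\bar m_0-1)m_0)=a_0$ and $\operatorname{Re}((\bar m_k-1)\omega_k)=c_k$, together with (12), give by induction
$$a_kx_k=\operatorname{Re}\big((\bar m_k-1)V_k\big).$$
Since $a_K=|m_K-1|=1$, we have $\|x_K\|\le\|V_K\|$. Thus $\mathbb E[F(x_K)-F^*]\le Q_1+Q_2$.

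The angles satisfy
$$\tan\frac{\phi_k}2-\tan\frac{\phi_{k-1}}2=\frac{\sin(\Delta_k/2)}{\cos(\phi_k/2)\cos(\phi_{k-1}/2)}\ge\theta_k\tan\frac{\phi_k}2.$$
Put $X=K_2+3\sqrt\kappa$ and $\eta=9\kappa/X^2\le\delta/16$. Using $1-3/x\le(1-1/x)^3$ for $x\ge3$, we obtain for $0\le j\le K_2$
$$\tan\frac{\phi_{K_1+j}}2\le\Big(\frac{j+3\sqrt\kappa}X\Big)^3,\qquad\tan\frac{\phi_0}2\le\eta^{3/2}(1-\sqrt q)^{K_1}.$$
Hence $Q_1\le4D\eta^3(1-\sqrt q)^{2K_1}\le8\eta^3\epsilon/\delta\le\delta\epsilon/512$.

For the variance term, $\sum_k|\omega_k|\le\pi/2$ and $|\omega_k|\le2\theta_k\tan(\phi_k/2)$. Treating the two phases separately gives
$$\sum_k\kappa\theta_k^2|\omega_k|\le\phi_{K_1}+\frac{54\kappa K_2}{X^3}\le\frac{54\kappa(\sqrt\kappa+K_2)}{X^3}\le6\eta.$$
With the batch-sizes in (5),
$$Q_2\le\frac{2\epsilon}{(1+\delta)\pi}\Big(\frac\pi2+18\eta\Big)\le\frac{1+3\delta/4}{1+\delta}\,\epsilon\le\Big(1-\frac\delta8\Big)\epsilon.$$
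So $Q_1+Q_2\le\epsilon$. The sample bound follows from $\sum_k|\omega_k|\le\pi/2$.

**Part (b).** All implied constants below are absolute, and $\delta$ is sufficiently small. Let $\varrho=\sqrt{\delta\kappa}/2\ge\delta^{-3}$ and $G(t)=1/\sin t$. On $[\tau_0,\tau_1]=[\delta,\pi/2-\delta]$, take the profile
$$\nu=e^{\varrho t},\qquad\lambda=\varrho e^{-\varrho t},\qquad S=(1+\delta)e^{\varrho t},\qquad z=G+\frac{G'}\varrho,\qquad b=\frac{-G'-\delta}z,$$
with $\nu_0=e^{\varrho\delta}/\sqrt\varrho$, $z_0=b_0=G(\delta)/\sqrt\varrho$ and $z_\infty=0$. Integration gives $\lambda Z=G$.

Since $\cot t/\varrho\le\delta^2$ and $\cot t>\delta$, we have
$$z>0,\qquad0\le b\le\frac2\delta,\qquad Y\le\frac{2e^{\varrho t}}{\delta\varrho},\qquad z-b=\tan\frac t2+O(\delta).$$
Condition (P1) reduces to $\delta>(1+\delta)q\varrho^2$ and $G(\tau_1)>(1+\delta)q\varrho$. Both hold because $q\varrho^2=\delta/4$. Both parts of (P2) follow from $\delta\varrho>4/\delta$. The right side of (8) is at least
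$$1-\frac12\int_0^{\pi/2}\tan^2\frac t2\,dt-O(\delta)=\frac\pi4-O(\delta).$$

Scale the profile by $s$, with $s^2=(1+O(\delta))4\epsilon/\pi$ chosen so that this bound exceeds $\epsilon$. Then $\langle v_1,z\rangle=(1+O(\delta))4\epsilon/(\pi\delta)$ and $\|z-b\|^2=O(\epsilon)$.

Let $K'=K-\min\{K,\lfloor K_0\rfloor\}$. Suppose that (18) stays below $\tau_1$ for every sequence of $K'$ batches with total size at most $N$. Apply Lemma 1, and then apply Lemma 2 $K-K'$ times. The resulting ladder outlasts all allowed sequences. Since $(1-\sqrt q)^{-2K_0}=\delta D/(2\epsilon)$, the left side of (7) is at most $(2/\pi+O(\delta))D<(1-q)D$. Proposition 2 then gives an error above $\epsilon$, a contradiction.

Hence $K'\ge1$, and some such sequence advances (18) by at least $\Lambda=\pi/2-2\delta$. Its increments $\Delta_k=T_k-T_{k-1}$ satisfy
$$(1+\delta)s^2n_k=\frac{e^{\varrho\Delta_k}-1}\varrho\ge\Delta_k+\frac{\varrho\Delta_k^2}2.$$
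Summing and applying the Cauchy–Schwarz inequality gives $(1+\delta)s^2N\ge\Lambda+\varrho\Lambda^2/(2K')$. As $\Lambda\ge1$, it follows that
$$\frac N{N_\epsilon}\ge\big(1-O(\delta)\big)\Big(1+\frac{\sqrt{\delta\kappa}}{4(K-\lfloor K_0\rfloor)}\Big).$$
This proves the bound on $N$. If $N\le(1+2\delta)N_\epsilon$, it also gives $K-\lfloor K_0\rfloor\ge c'\sqrt{\kappa/\delta}$ for an absolute constant $c'>0$. Since $\sqrt{\kappa/\delta}\ge2\delta^{-4}$, taking $c=c'/2$ absorbs the rounding of $K_0$. ∎
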